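# Implementation in Undominated Strategies via Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

McSherry and Talwar proposed differential privacy as a solution concept, and showed that their exponential mechanism collects nearly optimal revenue from bidders who tell the truth. Privacy makes lying only slightly profitable, but it does not say what happens once bidders take these slight profits. We show that when bids are binding and outcomes are scored by the purchases they produce, the exponential mechanism has a much stronger property. Every bid that is not strictly dominated selects a nearly best purchase at *every* outcome, including outcomes of exponentially small probability.

We apply this to $n$ risk-neutral bidders with private values in $[0,1]$, who are divided into unknown cartels with side payments, each of size at most a known bound $t$. With unlimited supply and any finite family $\mathcal R$ of pricing rules, expected revenue is within $O(\sqrt{tn\log|\mathcal R|})$ of the best rule at every profile of undominated bids, and hence in every equilibrium. In the worst case over families, no finite mechanism with voluntary participation improves this loss by more than a constant factor. For combinatorial auctions with $B$ copies of each of $d$ goods, we obtain welfare within $\tilde O(\sqrt{d^3tB})$ of optimal, and a revenue guarantee at a slower rate. We do not address running time.

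## 1 Introduction

A seller who sets prices by asking customers what they would pay invites them to understate it. The classical remedy is to make each customer's price independent of that customer's own answer. This protects against one customer at a time, but two customers who share their gains can each lower the other's price. Goldberg and Hartline [11] showed that, for continuous values, dominant strategies offer no way around this: a mechanism that is truthful for coalitions with side payments must essentially post its prices in advance.

McSherry and Talwar [17] suggested a different remedy, which is to limit every participant's influence in the sense of Dwork et al. [8].

**Definition 1 (Differential Privacy)** *A mechanism is $\epsilon$-differentially private if changing one participant's input multiplies the probability of each set of outcomes by at most $e^\epsilon$.*

Their exponential mechanism draws a price with probability growing exponentially in the revenue it would raise. It is private, so no small coalition gains much by lying, and on truthful bids its revenue is nearly optimal.

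Nissim, Smorodinsky and Tennenholtz [18] identified the weakness in this argument. In a private mechanism *every* report is approximately dominant, so truth enjoys no advantage. If customers remain free to buy after seeing the price, underbidding is in fact dominant, and revenue can suffer badly. The obvious repair is to make bids binding, as they are in an ordinary auction. This does not seem to be enough. A price that everyone refuses is almost never drawn, so refusing it costs almost nothing, and the seller never learns that it was the right price. We will exhibit a private mechanism with binding bids that fails in just this way.

The subject of this paper is that the exponential mechanism does not fail. What a bidder says about one outcome affects the weight of that outcome alone. The cost of a lie and the influence it buys are therefore both proportional to the probability of that outcome. This probability cancels, and privacy makes the influence the smaller term for all but slight lies. Approximate indifference is thereby replaced by strict dominance.

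### 1.1 Statement of Results and Comparison with Related Work

Throughout, bidders are risk neutral, have private values in $[0,1]$, and are bound by their bids. They are partitioned into *cartels*, each of which pools its information and maximizes the total utility of its members. The seller knows an upper bound $t$ on the size of a cartel, but has no prior and does not know the partition.

**Undominated Strategies as a Solution Concept** We assume only that no cartel submits a *strictly dominated* bid, meaning one that does strictly worse than some fixed alternative whatever the others bid. A best response to any belief is undominated in this sense. Our guarantees therefore hold in every Nash, correlated and Bayes–Nash equilibrium, and also when bidders hold inconsistent beliefs about one another.

**A General Implementation Framework** We isolate a strengthening of privacy, which we call *confinement*, under which undominated bids choose nearly best options everywhere. The exponential mechanism is confined for every insensitive score that depends only on the outcome and the purchases made at it. The three attractions of the approach in [17] all carry over: the guarantee tolerates arbitrary bounded preferences over outcomes, coalitions, and repetition.

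**Applications to Auctions with Cartels** A *pricing rule* offers each bidder a menu of bundles at prices in $[0,1]$. Single prices, item prices, segmented markets and the constrained pricing problems of [17] are examples. Let $OPT$ be the revenue of the best rule in a finite family $\mathcal R$, computed from the *true* valuations.

**Theorem 1** *Suppose supply is unlimited, values lie in $[0,1]$, and cartels have size at most $t$. The exponential mechanism for revenue, with binding bids and all prices divided by $1+2t\epsilon$, selects a rule with $2\epsilon$-differential privacy. At every profile of undominated bids its expected revenue is at least*
$$\frac{OPT}{1+2t\epsilon}-\frac{\ln|\mathcal R|}{\epsilon}.$$
*For $|\mathcal R|\ge2$ and $\epsilon=\sqrt{\ln|\mathcal R|/(2tn)}$, this is at least $OPT-\sqrt{8tn\ln|\mathcal R|}$.*

The random sampling auctions of Balcan et al. [2] have a guarantee of the same form for $t=1$. They assume that nobody colludes, and they apply different rules to different bidders. The consensus auctions of [11] resist coalitions only with high probability, and give up a constant fraction of the revenue. For continuous values we know of no earlier prior-free mechanism with vanishing loss per bidder when every bidder may be in an unknown cartel that exploits arbitrarily small gains.

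For a single digital good no discount is needed: the auction of [17] has such a guarantee as it stands (Theorem 12). The loss in Theorem 1 is larger than the logarithmic loss proved in [17] for truthful bids, and this is unavoidable.

**Theorem 2** *For all $k,t$ and every multiple $n$ of $kt$, there is a family of $2^k$ pricing rules with the following property. For every mechanism with finite message sets and voluntary participation, there are values in $[0,1]$, cartels of size $t$, and undominated bids at which expected revenue is at most $OPT-\sqrt{tnk}/7$.*

So the exponential mechanism is minimax optimal up to a constant factor, even among mechanisms that are not private, discriminate between bidders, and know the cartels.

The method also reaches limited supply, which [17] does not treat.

**Theorem 3** *Suppose there are $B\ge2d$ copies of each of $d$ goods, valuations are arbitrary functions from sets of goods to $[0,1]$ that vanish on the empty set, and cartels have size at most $t$. Let $\ell=\ln(2ndB)$. For each of the following there is a mechanism with binding bids that never exceeds the supply and meets the guarantee at every profile of undominated bids.*

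*(a) Expected welfare is within $25\,dB\sqrt{dt\ell/B}$ of optimal.*

*(b) Given $K$ lists of bundle prices in $[0,1]$, expected revenue is within $26\,dB\,\big(t(d\ell+\ln K)/B\big)^{1/3}$ of the best revenue of a feasible allocation that gives every bidder a favorite bundle under one common list.*

Both losses are a vanishing fraction of the total supply $dB$ when $B$ is large compared with $t(d\ell+\ln K)$. We do not claim that these two rates are optimal, and the bids involved have size exponential in $d$.

#### 1.1.1 Previous Work in Privacy

The closest work is [18], which obtains exact truthfulness for individuals by mixing the exponential mechanism with a second, strictly truthful mechanism that ignores the objective. That construction handles any insensitive function of the types. It requires finite sets of types and outcomes, and loses on the order of $\sqrt{n\ln n}$, with constants that depend on the environment. Binding bids are what [18] calls *imposition*. We impose always rather than rarely, and find that for objectives determined by purchases neither the second mechanism nor finite type sets are needed.

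Huang and Kannan [14] make the exponential mechanism exactly truthful for individuals when its score is social welfare, by adding payments. Hsu et al. [13] use privately computed prices to obtain approximately truthful allocations. Pai and Roth [19] survey the area.

#### 1.1.2 Previous Work in Mechanism Design

Implementation in undominated strategies is studied by Jackson [15] and by Babaioff, Lavi and Pavlov [1]. Fiat et al. [10] use it to withstand slight altruism and spite, again by mixing in a strongly truthful mechanism. Che and Kim [4] neutralize collusion given a known prior, and Chen and Micali [5] give an efficient single-good auction in which coalitions report themselves. Feldman et al. [9] and Cole and Tao [6] show that equilibria of large markets with uncertain demand or supply are nearly efficient. The envy-free benchmark in Theorem 3(b) is in the spirit of [7].

We borrow several tools. The independence of one outcome's weight from the others is Luce's choice axiom [16]. Discounting prices to protect revenue from approximate best responses is an idea usually credited to Nisan; see [2]. The lower bound uses the standard Bayesian method [12]. Our market clearing argument combines a fixed point with rounding, as in [20, 3].

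### 1.2 Paper Outline

Section 2 defines confinement and derives its consequences for individuals, cartels and repeated play. Section 3 shows that the exponential mechanism is confined and bounds its accuracy. Section 4 contains the applications and the lower bound, and Section 5 lists some open problems.

## 2 Undominated Strategies as a Solution Concept

An *option* $a=(x,p)$ is a bundle $x$ together with a price $p\in[0,1]$. A *menu* is a finite set of options that includes $(\emptyset,0)$. Bidder $i$ has values $v_i(x)\in[0,1]$, with $v_i(\emptyset)=0$, and derives *surplus* $\sigma_i(a)=v_i(x)-p\in[-1,1]$.

The range $\mathcal R$ carries a probability measure $\mu$, and each outcome $r$ specifies a menu $M_i(r)$ for each bidder. A *bid* $b_i$ is a table with one entry $b_i(M)\in M$ for every menu $M$ that $i$ can be offered. Except in Theorem 12, there are finitely many such menus, each offered on a set of positive measure. The mechanism draws $r$ with $\mu$-density proportional to a weight $w(b,r)$, which is bounded above and away from zero. Bidder $i$ then receives, and pays for, the option $b_i(M_i(r))$.

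**Definition 2 (Confinement)** *A mechanism is $\kappa$-confined if changing a single entry $b_i(M)$ leaves $w(b,r)$ unchanged when $M_i(r)\ne M$, and multiplies it by a factor in $[e^{-\kappa},e^\kappa]$ when $M_i(r)=M$.*

A bidder may care about the outcome for reasons beyond its own purchase. We model this by adding an arbitrary term $g(r)$ to its payoff.

**Definition 3 (Undominated Bids)** *Let $W\ge2$. A measurable function $g:\mathcal R\to\mathbb R$ has* stake $W$ *for bidder $i$ if the payoffs $\sigma_i(a)+g(r)$, over all $r$ and all $a\in M_i(r)$, lie in an interval of length $W$. A bid is* $W$-dominated *if one other bid yields strictly greater expected payoff for all bids of the others and all $g$ of stake $W$. Otherwise it is* $W$-undominated.

A bidder whose stake is at most $W$ can discard a $W$-dominated bid without knowing the other bids, or even its own $g$.

### 2.1 Nearly Best Choices at Every Outcome

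All our incentive arguments use one identity. It splits the effect of changing a bid into a direct gain and a term due to the change in weights.

**Lemma 4** *Let $w,w'$ be weights and $u,u'$ bounded payoff functions on $\mathcal R$. Let $U$ be the mean of $u$ under the distribution given by $w$. Let $E'$ denote expectation under the distribution given by $w'$, and let $U'=E'[u']$. Then*
$$U'-U=E'\Big[(u'-u)+\Big(1-\frac{w}{w'}\Big)(u-U)\Big].\tag{1}$$

**Proof:** The integrand equals $(u'-U)-(w/w')(u-U)$. The expectation of the second term is proportional to $\int w\,(u-U)\,d\mu$, which is zero. ■

The *regret* of an entry $b_i(M)$ is $\max_{a\in M}\sigma_i(a)-\sigma_i(b_i(M))$.

**Lemma 5 (Strict Dominance)** *In a $\kappa$-confined mechanism, replacing an entry of regret greater than $(e^\kappa-1)W$ by a best option strictly increases the bidder's expected payoff, for all bids of the others and all $g$ of stake $W$. Hence every entry of a $W$-undominated bid has regret at most $(e^\kappa-1)W$.*

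**Proof:** Let the entry be $b_i(M)$, with regret $\rho$. Apply (1), with primes denoting quantities after the replacement. Where $M_i(r)\ne M$ we have $u'=u$ and $w'=w$, so the integrand vanishes. Where $M_i(r)=M$ we have $u'-u=\rho$, $|1-w/w'|\le e^\kappa-1$ and $|u-U|\le W$, so the integrand is positive. The second case has positive probability. ■

The probability of being offered $M$ does not appear in the bound. This is what allows the seller to trust reports about outcomes that the bidders believe will almost never occur.

**Remark:** Privacy and binding bids alone do not suffice. Let all bidders value one good at 1, let $\epsilon\le1$, and let $h$ be the number who accept the price $1/2$. Choose among the outcomes "price 0", "price $1/2$" and "no sale" with respective weights
$$1,\qquad (\epsilon/4)\,e^{\epsilon h/2},\qquad e^{\epsilon\min(h,1)}.$$
This is $2\epsilon$-differentially private, and on truthful bids it picks price $1/2$ with probability tending to one as $n$ grows. But if everyone accepts only price 0, each bidder earns $1/(2+\epsilon/4)$. One who also accepts $1/2$ earns at most $(1+\epsilon/4)/(2+5\epsilon/4)$, which is smaller. So there is an equilibrium with no revenue. The mechanism is not confined, since the weight of "no sale" depends on entries that do not bind there.

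### 2.2 Collusion Resistance

To a member of a cartel, the surplus of the other members is one more reason to care about the outcome.

**Corollary 6 (Collusion Resistance)** *If the joint bid of a cartel of size at most $t$ is not strictly dominated, then each member's bid is $2t$-undominated.*

**Proof:** Fix a member $i$ and the bids of the other members, and let $g(r)$ be their total surplus at $r$. This does not depend on $b_i$. The cartel's payoff is $\sigma_i+g\in[-t,t]$, so $g$ has stake $2t$. If $b_i$ were $2t$-dominated, replacing it would strictly benefit the cartel against all outside bids. ■

### 2.3 Composability

Suppose that $T$ mechanisms with finite ranges and fully supported base measures are run in sequence, each chosen as a function of the earlier outcomes. Only outcomes are announced, the valuations for each round are fixed in advance, and payoffs add. A cartel's strategy specifies a joint bid for each history of outcomes.

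**Corollary 7 (Composability)** *If the strategy of a cartel of size at most $t$ is not strictly dominated in this game, then each member's bid at each history is $2tT$-undominated.*

**Proof:** Fix a member $i$, a history, and all strategies. Let $g(r)$ be the current surplus of the other members plus the cartel's expected surplus in later rounds, given that the current outcome is $r$. Later play depends on $i$'s current bid only through $r$, so $g$ does not depend on that bid, and it has stake $2tT$. Replacing a $2tT$-dominated bid therefore strictly benefits the cartel conditional on this history. The history has positive probability under all strategies, and the replacement does not alter that probability. ■

This bound also covers tacit collusion, in which separate cartels use future bids to punish unwelcome outcomes.

## 3 A General Confined Mechanism

Let $Q(r,a_1,\dots,a_n)$ be a bounded objective that depends on the outcome and on the options taken at it. Let $\Delta$ bound the change in $Q$ when one $a_i$ changes.

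**Definition 4** *Put $q(b,r)=Q\big(r,b_1(M_1(r)),\dots,b_n(M_n(r))\big)$. The mechanism $\mathcal E_Q^\epsilon$ uses the weights $w(b,r)=\exp(\epsilon\,q(b,r))$.*

This is the exponential mechanism of [17], restricted to scores that consult only the entries which would bind.

### 3.1 Privacy

**Theorem 8 (Privacy and Confinement)** *$\mathcal E_Q^\epsilon$ is $\epsilon\Delta$-confined, and its outcome is $2\epsilon\Delta$-differentially private.*

**Proof:** The score at $r$ involves only one entry of $b_i$, namely $b_i(M_i(r))$, and that entry changes it by at most $\Delta$. This is confinement. It also shows that replacing all of $b_i$ changes each weight, and so the normalizing integral, by a factor of at most $e^{\epsilon\Delta}$. Privacy follows as in [17]. ■

### 3.2 Accuracy

We use a standard form of the accuracy bound, which holds for arbitrary bids.

**Lemma 9** *Fix $b$, and let $Z=\int e^{\epsilon q}\,d\mu$. For every set $S$ with $\mu(S)>0$, the expected score of $\mathcal E_Q^\epsilon$ satisfies*
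$$E[q]\ \ge\ \frac{\ln Z}{\epsilon}\ \ge\ E_\mu[q\mid S]-\frac{\ln(1/\mu(S))}{\epsilon}.$$

**Proof:** We have $E[e^{-\epsilon q}]=1/Z$ and $Z\ge\mu(S)\,E_\mu[e^{\epsilon q}\mid S]$. Apply Jensen's inequality to each. ■

Let $Q_\eta(r)$ be the least value of $Q(r,\cdot)$ over choices that have regret at most $\eta$ for every bidder. This quantity depends only on the true valuations.

**Theorem 10 (Accuracy)** *Let $\mathcal R$ be finite, let $\mu$ have full support, and put $\eta=(e^{\epsilon\Delta}-1)W$. If all bids are $W$-undominated, the expected objective of $\mathcal E_Q^\epsilon$ is at least $\max_r\big(Q_\eta(r)-\ln(1/\mu(r))/\epsilon\big)$.*

**Proof:** Theorem 8 and Lemma 5 give $q(b,r)\ge Q_\eta(r)$ for every $r$. Apply Lemma 9 with $S=\{r\}$. ■

## 4 Applications to Pricing and Auctions

Revenue can fall sharply when bidders take only nearly best options, so Theorem 10 does not by itself give the bounds we want. We obtain them by returning to identity (1).

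### 4.1 Unlimited Supply Auctions

Let $\mathcal R$ be a finite family of pricing rules, and let $\mu$ have full support. We call the prices in a rule its *list prices*. For a set $I$ of bidders, let $REV_I(r)$ be their total payment under rule $r$ at list prices, when each takes a best option and breaks ties toward the higher price. Thus $OPT=\max_r REV_{[n]}(r)$.

The mechanism divides every list price by $1+\epsilon W$, and runs $\mathcal E_Q^\epsilon$ with $Q$ equal to the total payment. The point of the discount is that a bidder buys influence in proportion to the payment it withholds, and forfeits discount in the same proportion.

**Theorem 11** *Let $I$ be the set of bidders whose bids are $W$-undominated. Whatever the remaining bidders do, the expected revenue is at least*
$$\max_r\left(\frac{REV_I(r)}{1+\epsilon W}-\frac{\ln(1/\mu(r))}{\epsilon}\right).$$

**Proof:** Fix $i\in I$ and one of its menus $M$. Let $x^*$ be the bundle it would choose at list prices, and $P^*$ the list price it would pay. Suppose that $b_i(M)$ selects a bundle $x$ with list price $P<P^*$. Put $z=(P^*-P)/(1+\epsilon W)>0$, and consider changing this entry to $x^*$.

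The payment rises by $z$. Since $x^*$ is best at list prices, the value rises by at least $P^*-P=(1+\epsilon W)z$. So at outcomes with $M_i(r)=M$ the surplus rises by at least $\epsilon Wz$, and $w/w'=e^{-\epsilon z}$. The integrand of (1) there is at least
$$\epsilon Wz-(1-e^{-\epsilon z})\,W\ >\ 0,\tag{2}$$
and elsewhere it is zero. This holds for all bids of the others and all $g$ of stake $W$, contradicting $i\in I$.

Thus each entry of each bidder in $I$ pays at least the corresponding $P^*/(1+\epsilon W)$. The other bidders pay non-negative amounts, so $q(b,r)\ge REV_I(r)/(1+\epsilon W)$ for every $r$. Lemma 9 completes the proof. ■

Theorem 1 follows by taking $\mu$ uniform and $W=2t$. Corollary 6 gives $I=[n]$, and Theorem 8 with $\Delta=1$ gives privacy. Since $OPT\le n$, the loss is at most $2t\epsilon n+\ln|\mathcal R|/\epsilon$, which equals $\sqrt{8tn\ln|\mathcal R|}$ at the stated $\epsilon$.

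**Remark:** Oversized cartels and irrational or malicious bidders remove only their own payments from the benchmark, however many of them there are. With $W=2tT$, Corollary 7 gives the same guarantee in every round of a $T$-round sale.

**Remark:** Since one rule is applied to everyone, hard constraints on the rule are always respected, as the constrained pricing problems of [17] require. For attribute auctions with unit demand, let $SEG_k$ be the number of permitted segmentations into $k\le n$ markets, and $OPT_k$ their best revenue. Rounding prices down to multiples of $1/n$ loses at most 1. Giving each $k$-market rule mass at least $1/(n\,SEG_k(n+1)^k)$ then yields expected revenue at least
$$\max_k\left(\frac{OPT_k-1}{1+2t\epsilon}-\frac{\ln\big(n\,SEG_k\,(n+1)^k\big)}{\epsilon}\right).$$

### 4.2 Digital Goods Auctions

In the digital goods auction of [17], each bidder wants one copy of a good and submits a number $b_i\in[0,1]$. A price $p\in[0,1]$ is drawn with density proportional to $\exp(\epsilon p\,|\{i:b_i\ge p\}|)$. Bids are binding, so exactly those with $b_i\ge p$ buy. Definition 3 and Corollary 6 apply to these numerical bids without change. Here $OPT=\max_p p\,|\{i:v_i\ge p\}|$.

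**Theorem 12** *In this auction every $W$-undominated bid satisfies $b_i\ge v_i/(1+\epsilon W)$. If all bids are $W$-undominated, the expected revenue is at least $OPT/(1+\epsilon W)-\ln(1+\epsilon n)/\epsilon$.*

**Proof:** Suppose $b_i<b_i'=v_i/(1+\epsilon W)$, and raise the bid to $b_i'$. Only prices $p\in(b_i,b_i']$ are affected. At each of them the surplus rises by $v_i-p\ge\epsilon Wp$, and $w/w'=e^{-\epsilon p}$. By (2) with $z=p$, the integrand of (1) is positive on this interval. Hence $b_i$ is $W$-dominated.

For the revenue we may assume $OPT>0$. Let the optimal price $p^*$ attract $m$ buyers, and put $p_1=p^*/(1+\epsilon W)$. All $m$ bid at least $p_1$, so
$$Z\ \ge\ \int_0^{p_1}e^{\epsilon mp}\,dp\ =\ \frac{e^{\epsilon mp_1}-1}{\epsilon m}.$$
Also $Z\ge1$, and so $(1+\epsilon m)Z\ge e^{\epsilon mp_1}$. Apply the first inequality of Lemma 9. ■

When values come in discrete units, the mechanism can be made exactly truthful, even for coalitions. The impossibility result of [11] does not apply to such domains.

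**Theorem 13** *Let values lie in $\{0,1/m,\dots,1\}$, where $m\ge2$ and $n\ge16tm^2\ln m$. There is a single-price exponential mechanism in which truthful reporting is strictly dominant for every coalition of at most $t$ bidders with side payments, and whose expected revenue under truthful reports is at least $OPT-4\sqrt{tn\ln m}$.*

**Proof:** Put $\gamma=2\sqrt{t\ln m/n}\le1/(2m)$ and $\epsilon=\gamma/(4t)$. Run $\mathcal E_Q^\epsilon$ for revenue, with $\mu$ uniform on the prices $j/m-\gamma$ for $1\le j\le m$. Read a report as the table that accepts exactly the prices below it.

A false report yields at least one wrong entry, and every wrong entry has regret at least $\gamma>(e^\epsilon-1)2t$. Correct a coalition's wrong entries one at a time. By Lemma 5, with $g$ the surplus of the other members, each correction strictly raises the coalition's expected payoff, whatever the outsiders report. So the truth strictly dominates every other joint report.

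Under truthful reports some price earns at least $OPT-\gamma n$. By Lemma 9 the total loss is at most $\gamma n+4t\ln m/\gamma=4\sqrt{tn\ln m}$. ■

### 4.3 A Matching Lower Bound

In this subsection a mechanism is any randomized map from finite message sets to allocations and payments. Participation is *voluntary* if each bidder has a message that ensures it receives nothing and pays nothing.

**Proof of Theorem 2:** Sell one digital good. Divide the bidders into $k$ public segments, each consisting of $N=n/(kt)$ cartels of size $t$. The $2^k$ rules charge either $1/2$ or $1$ in each segment. Independently for each cartel, let its members share a value that is $1/2$ or $1$ with equal probability.

The resulting Bayesian game is finite, so it has an equilibrium. Fix any equilibrium and any cartel. Let $x_L,x_H\in[0,t]$ be the expected number of its members served when its value is low and high, and let $p_L,p_H$ be its expected payments. The low type can withdraw and the high type can imitate the low type, so
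$$p_L\le x_L/2,\qquad p_H\le p_L+x_H-x_L.$$
It follows that $(p_L+p_H)/2\le x_H/2\le t/2$. The expected revenue is therefore at most $n/2$.

In a segment with $H$ high cartels, the better of the two prices earns $t\max(N/2,H)$. The variable $Y=2H-N$ is a sum of $N$ independent signs, so $E[Y^2]=N$ and $E[Y^4]\le3N^2$. Hölder's inequality gives $E|Y|\ge\sqrt{N/3}$. Hence
$$E[OPT]=\frac n2+\frac{kt\,E|Y|}{4}\ \ge\ \frac n2+\frac{\sqrt{tnk}}{7}.$$
Some realization of the values and the equilibrium messages thus has loss at least $\sqrt{tnk}/7$. Each cartel's message in it is a best response for its value, and so is not strictly dominated. ■

### 4.4 Limited Supply

We now prove Theorem 3. Bundles are vectors in $\{0,1\}^d$, and $\mathbf 1$ is the all-ones vector. Two new difficulties arise. Nearly best choices need not clear the market at any common prices, so we perturb prices slightly between bidders. Rationing could also distort choices, so we ration all bidders at the same slowly varying rate.

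**Menus.** We are given price lists $P_1,\dots,P_K:\{0,1\}^d\to[0,1]$ with $P_k(0)=0$, and a parameter $\gamma\in(0,1]$. Under the base measure, $k$ is uniform in $[K]$ and $y$ is uniform in $[0,2]^d$. Bidder $i$ is assigned the rounded vector $y_i$ with coordinates $\lfloor By_j+\xi_{ij}\rfloor/B$, where the $\xi_{ij}$ are independent and uniform in $[0,1)$. (The subscript $i$ always indexes bidders, and $j$ goods.) The outcome consists of $k$, $y$ and all the rounded vectors.

Bidder $i$'s menu contains the bundles $x$ with $\langle y_i,x\rangle\le P_k(x)$, at the prices
$$(1-\gamma)P_k(x)+\gamma\langle y_i,x\rangle\ \in[0,1].$$
A bid has one entry for each possible pair $(k,y_i)$. For part (a) we take $K=1$, $\gamma=1$, and $P_1(x)=1$ for all $x\neq0$, so that the menus use item prices.

**Rationing.** Let $x_i$ be the bundle that $i$ requests at the outcome, and put
$$X=\sum_ix_i,\qquad c=B-d\ge B/2,\qquad L=\max(c,\|X\|_\infty),\qquad s=c/L.$$
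The point $(s,\dots,s)$ lies in the polytope $\{z\in[0,1]^n:\sum_iz_ix_i=sX\}$, whose vertices have at most $d$ fractional coordinates. Draw a vertex $z$ from a distribution with mean $(s,\dots,s)$, and serve each $i$ with probability $z_i$. Unserved bidders pay nothing. Every bidder is then served with probability exactly $s$, and at most $sX_j+d\le B$ copies of good $j$ are used.

**Scores.** Define
$$F_a=dB+\langle y,X-B\mathbf 1\rangle,\qquad F_b=\sum_iP_k(x_i).$$
The outcome is drawn by the exponential mechanism, with score $sF_a$ in part (a) and $sF_b$ in part (b).

The quantity $F_a$ is a sum of $d$ terms $B+y_j(X_j-B)$, each lying between $B$ and $2X_j-B$. Also $0\le F_b\le\|X\|_1$. Since $B\le2L$, both choices of $F$ satisfy $|F|\le2dL$. Both change by at most $2d$ when one request changes.

**Lemma 14 (Incentives)** *Let $4d\epsilon\le1$. If the joint bid of a cartel of size at most $t$ is not strictly dominated, then all its entries have regret at most $\eta=2t/B+16dt\epsilon$.*

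**Proof:** Replace an entry of regret $\rho>\eta$ by a best option. Outcomes at which the entry is not consulted are unaffected. At the others $|L'-L|\le1$, and so $|s'-s|\le s'/L$. Therefore
$$|s'F'-sF|\ \le\ s'|F'-F|+|s'-s|\,|F|\ \le\ 4ds',$$
and $|1-w/w'|\le e^{4d\epsilon s'}-1\le8d\epsilon s'$.

The cartel's expected payoff at such an outcome changes from $u=sV$ to $u'=s'(V+\rho)$, where $V\in[-t,t]$ is the total surplus of its original requests. Thus $u'-u\ge s'(\rho-t/L)\ge s'(\rho-2t/B)$. Since $|u-U|\le2t$, the integrand of (1) is at least $s'(\rho-\eta)>0$. These outcomes have positive probability, so the replacement strictly benefits the cartel against all outside bids. ■

**Lemma 15 (Clearing)** *For any bids and any $k$, there is a set $S$ of outcomes that use list $k$, with $\ln(1/\mu(S))=d\ell+\ln K$ and $E_\mu[sF_a\mid S]\ge dB-7d\sqrt{dB}$.*

**Proof:** Let $\bar X(y)=E_\mu[X\mid k,y]$, which is continuous in $y$. By Brouwer's theorem, the map sending $y$ to the projection of $y+\bar X(y)-c\mathbf 1$ onto $[0,2]^d$ has a fixed point $y^*$. If $y_j^*=2$, then no menu contains good $j$, so $\bar X_j(y^*)=0$ and that coordinate would not be fixed. Hence $\bar X_j(y^*)\le c$ for every $j$, with equality whenever $y_j^*>0$.

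Let $S$ be the event that the list is $k$ and that $y$ lies in a fixed subcube of $[0,2]^d$, of side $1/(ndB)$, containing $y^*$. Its measure is $(2ndB)^{-d}/K$, as claimed.

Fix $y$ in this subcube, and round $y$ and $y^*$ using the same $\xi_{ij}$. Each of the $nd$ rounded coordinates differs with probability at most $1/(nd)$, so $\|\bar X(y)-\bar X(y^*)\|_\infty\le1$. For each $j$ we therefore have $\bar X_j(y)\le c+1$, and either $y_j\le1/B$ or $\bar X_j(y)\ge c-1$. In both cases $y_j(\bar X_j(y)-B)\ge-2(d+1)$, so
$$E_\mu[F_a\mid k,y]\ \ge\ dB-2d(d+1).$$

Rationing costs $(1-s)F_a\le2d(L-c)$, and $L-c\le1+\|X-\bar X(y)\|_2$. Given $k$ and $y$, each $X_j$ is a sum of independent indicators, with variance at most $c+1\le B$. Hence $E_\mu[L-c\mid k,y]\le1+\sqrt{dB}$, and
$$E_\mu[sF_a\mid k,y]\ \ge\ dB-2d(d+2)-2d\sqrt{dB}.$$
As $d+2\le3d\le3\sqrt{dB/2}$, this is at least $dB-7d\sqrt{dB}$. Now average over $y$. ■

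It remains to show that approximate clearing implies approximate optimality. Let $(x_i^*)$ be the benchmark allocation. In part (a) put $f_i=v_i$. In part (b) put $f_i=P_{k^*}$, where $k^*$ is the benchmark's list. In both cases the benchmark is $OPT=\sum_if_i(x_i^*)\le dB$.

**Lemma 16 (Optimality)** *Suppose all entries have regret at most $\eta$. At every outcome in part (a), and at every outcome using list $k^*$ in part (b),*
$$s\sum_if_i(x_i)\ \ge\ OPT-dB+sF_a-2dB\left(\frac\eta\gamma+\frac1B\right).$$

**Proof:** Write $h_i(x)=f_i(x)-\langle y_i,x\rangle$. We first show that
$$h_i(x_i)\ \ge\ h_i(x_i^*)-\eta/\gamma.\tag{3}$$

In part (a), $h_i$ is the surplus and $\gamma=1$. If $x_i^*$ is on the menu, (3) follows from the regret bound. If it is not, then $h_i(x_i^*)<0$, and we compare $x_i$ with the empty bundle instead.

In part (b), the menu consists of the bundles with $h_i\ge0$, so (3) is immediate when $x_i^*$ is not on it. Otherwise, note that the surplus of a bundle $x$ on the menu is $v_i(x)-P_{k^*}(x)+\gamma h_i(x)$. Since $x_i^*$ maximizes $v_i-P_{k^*}$ and $x_i$ has regret at most $\eta$, we again get (3).

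The error in (3) is needed only when $x_i\ne x_i^*$, in which case $\|x_i\|_1+\|x_i^*\|_1\ge1$. Moreover $\|y_i-y\|_\infty\le1/B$. With $\theta=\eta/\gamma+1/B$, this gives
$$f_i(x_i)\ \ge\ f_i(x_i^*)+\langle y,x_i-x_i^*\rangle-\theta\big(\|x_i\|_1+\|x_i^*\|_1\big).$$
Summing over $i$, and using $\sum_ix_i^*\le B\mathbf 1$ and $y\ge0$, we obtain
$$\sum_if_i(x_i)\ \ge\ (OPT-dB)+F_a-\theta\big(\|X\|_1+dB\big).$$
Multiply by $s\le1$, and use $OPT-dB\le0$ and $s\|X\|_1\le dB$. ■

**Proof of Theorem 3:** Put $\Lambda=d\ell+\ln K$, and note that $\Lambda\ge d\ge1$. We will choose $\epsilon\le1/(4d)$, so that Lemma 14 applies. In part (a), take expectations in Lemma 16 and bound $E[sF_a]$ by Lemmas 9 and 15. In part (b), the left side of Lemma 16 is itself the score, so we average it over the set $S$ of Lemma 15 for $k^*$ and apply Lemma 9. Either way,
$$E\Big[s\sum_if_i(x_i)\Big]\ \ge\ OPT-7d\sqrt{dB}-\frac\Lambda\epsilon-\frac{2dB\eta}{\gamma}-2d,\tag{4}$$
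where in part (b) the left side stands for $E[sF_b]$, with each outcome valued by its own list.

In part (a), let $\delta=(t\Lambda/B)^{1/2}$ and recall that $\gamma=1$. In part (b), let $\delta=\gamma=(t\Lambda/B)^{1/3}$. In both cases $t\Lambda/B=\gamma\delta^2$. If $\delta>1$, the theorem is satisfied by selling nothing. Otherwise take $\epsilon=\gamma\delta/(4dt)$. Then
$$\eta=\frac{2t}{B}+4\gamma\delta\le6\gamma\delta,\qquad \frac\Lambda\epsilon=4dB\delta,\qquad \sqrt{d/B}\le\delta,\qquad \frac1B\le\delta.$$
The loss in (4) is therefore at most $(7+4+12+2)\,dB\delta=25\,dB\delta$.

In part (a) the left side of (4) is the expected welfare, and we are done. In part (b) each served bidder pays at least a $1-\gamma$ fraction of the list price, and $sF_b\le dB$. So revenue loses at most a further $dB\delta$. ■

## 5 Conclusions and Future Research

The incentive guarantee of a private mechanism is usually read as saying that lying is not worth the trouble. For the exponential mechanism with binding bids, and scores determined by purchases, we have shown more: every substantial lie is strictly dominated, even a lie about an outcome that will almost never occur. This turns the revenue bounds of [17] into statements about bidders who optimize exactly and collude in bounded groups. The price is a square-root loss, which in the worst case no finite mechanism with voluntary participation avoids.

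**Future Directions** Our bids list a choice for every menu. This is a single number for digital goods, but a long table in general, and it would be useful to know which compact bidding languages preserve the dominance argument. Efficient sampling for large ranges also remains to be addressed.

The best choice of $\epsilon$ depends on $t$, and we do not know whether one mechanism can attain the optimal rate for all cartel sizes at once. Finally, Theorem 3(b) has a cube-root rate where Theorem 1 has a square root. With limited supply the discount no longer cancels a bidder's influence exactly, and we do not know whether the slower rate is necessary.
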